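# Yield to the Right: When Truncated Queues Suffice for Traffic Signal Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A traffic signal usually sees only the front of each queue. Generalized phase pressure (G2P) control is built on such truncated queues and is claimed to stabilize every feasible demand. However, it has not been known at which intersections *any* feedback rule on truncated queues can do this. In this paper, we (1) characterize these intersections by a condition on their phases and conflict graph; (2) show that one bit per lane then suffices, while every other intersection loses a share of capacity that no detection range recovers; (3) show that G2P attains full capacity at an isolated eight-phase intersection when ties are broken by yielding to the right, and that this rule is forced up to reflection; and (4) extend the characterization to Bernoulli demand for one-bit controllers on diamond-free graphs. Adding one homogeneous lane to the eight-phase intersection, or restricting it to four phases, makes full capacity unattainable.

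## 1 Introduction

Max-pressure control stabilizes every demand that can be stabilized, without knowing the demand (Tassiulas & Ephremides, 1992; Varaiya, 2013). It does so by comparing whole queues, however long they are.

G2P control (Liao et al., 2025) instead counts only the queued vehicles within an effective range of the stop line, a range introduced by Zhang et al. (2022). Theorem 1 of Liao et al. asserts that the stability guarantee survives this change. Two issues remain:

1. Truncation makes all long queues look alike. Under congestion, ties between phases become routine, and G2P does not say how to break them.
2. Full-capacity rules with bounded observations are known for special conflict graphs, but there is no criterion for when such a rule exists.

We resolve both issues for an isolated intersection with an arbitrary list of phases. Our contributions are:

1. We give a necessary and sufficient condition for truncated queues to support full capacity, together with a one-bit controller that attains it (Theorem 1).
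2. When the condition fails, we prove a capacity loss that is independent of the range (Theorem 2). For one-bit controllers we also prove an impossibility result under Bernoulli demand (Theorem 3).
3. We determine how G2P must break ties (Theorem 4). A fixed order of phases fails, and so does a uniform random choice. The stability theorem of Liao et al. is therefore false without a further hypothesis.

## 2 Background

### 2.1 Preliminaries

**Intersection.** An intersection is a set $V$ of $n$ lanes and a list of *phases*, which are subsets of $V$ that together cover $V$. A set of lanes is *admissible* if it lies in a phase. We identify sets with their indicator vectors and write $x(S)=\sum_{l\in S}x_l$.

**Conflict graph.** Two lanes *conflict*, and are adjacent in the graph $G$, if no phase contains both. The phase list is *complete* if every independent set of $G$ is admissible. Cliques are always nonempty. A graph is *perfect* if chromatic number equals clique number in all its induced subgraphs.

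**Queue length.** In period $t$, an admissible set $\sigma(t)$ of nonempty lanes discharges one vehicle per lane. Then a vector $A(t)$ of vehicles arrives:
$$Q(t+1)=Q(t)-\sigma(t)+A(t).$$
Vehicles do not change lanes.

**Truncated queue length.** A *controller of range* $K\ge1$ draws $\sigma(t)$ from a distribution that depends only on the current values $Q_l^+=\min(Q_l,K)$. A lane is *full* if $Q_l\ge K$. We allow a controller to hold back lanes within a phase, which only strengthens the impossibility results.

**Load.** Let $\Lambda$ be the convex hull of the admissible sets, and let
$$W=\{w\ge0:\ w(\sigma)\le1\text{ for all admissible }\sigma\}.$$
The *load* of a rate vector $\lambda\ge 0$ is
$$\rho(\lambda)=\min\{r\ge 0:\lambda\in r\Lambda\}=\max_{w\in W}w\cdot\lambda,$$
where the second equality is linear programming duality.

**Demand.** A demand is a uniformly bounded arrival process whose time average converges almost surely to a constant vector $\lambda$. It may depend on the past. It is *feasible* if $\rho(\lambda)<1$. Examples are deterministic periodic platoons and i.i.d. arrivals. A *Bernoulli* demand has at most one arrival per lane and period, independently across both, with constant rates that may be zero.

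### 2.2 Related Work

The closest work is by Mohan et al. (2020). They construct throughput-optimal policies of range 1 for certain paths and clusters of cliques, and leave open whether such policies extend to general graphs. A theorem of Li & Negi (2009) implies that a static priority order suffices on every chordal graph. Neither result covers the eight-phase intersection, whose conflict graph has induced four-cycles.

On the negative side, Keslassy et al. (2003) show that maximum size matching with random ties is unstable even for the $2\times2$ switch. This is in essence G2P with $K=1$ and random ties. Xu & Zhong (2019) quantify the capacity lost to noisy observations, whereas our observations are exact but bounded.

Our condition strengthens *1-perfect orientability* (Skrien, 1982). In the formulation of Hartinger & Milanič (2017), that property asks for cliques $C_i\ni i$ such that every edge $ij$ has $j\in C_i$ or $i\in C_j$. We also use the kernel theorem of Boros & Gurvich (1996), and the coloring argument for strongly perfect graphs of Berge & Duchet (1984).

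We ask three questions. **RQ1:** At which intersections do truncated queues support full capacity? **RQ2:** Does a longer range help? **RQ3:** How should G2P break ties?

## 3 Method

We first define a right of way and the controller it generates. We then state the stability theorems and apply them to G2P.

### 3.1 Right of Way

**Owner and sink.** Give each lane $i$ a clique $C_i\ni i$, thought of as the lanes to which $i$ may yield. An *owner* of a clique $X$ is a lane $i\in X$ with $X\subseteq C_i$. A *sink* of $X$ is a lane $j\in X$ that belongs to $C_i$ for every $i\in X$.

**Right of way.** The family $(C_i)$ is a *right of way* if every clique of $G$ has an owner.

Equivalently, every clique has a sink. To see this, say that $i$ *beats* a conflicting lane $j$ if $j\notin C_i$. An owner of $X$ beats no member of $X$, and a sink is beaten by none. Either exists in every clique exactly when no clique contains a directed cycle of this relation.

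### 3.2 Algorithm

A *kernel* of a digraph is an independent set that receives an arc from every vertex outside it. We use the following result.

**Kernel theorem** (Boros & Gurvich, 1996). *Orient each edge of a perfect graph in one or both directions, so that every clique has a vertex receiving an arc from all its other vertices. Then the digraph has a kernel.*

Suppose that the phase list is complete, $G$ is perfect, and $(C_i)$ is a right of way. Draw an arc from $i$ to every other lane of $C_i$. Every clique has a sink, so the kernel theorem applies to every induced subdigraph.

**Algorithm 1 (kernel control).** In each period:

1. Observe the set $S$ of nonempty lanes.
2. Look up a fixed kernel $I_S$ of the digraph induced on $S$.
3. Actuate a phase containing $I_S$.

A kernel is a maximal independent subset of $S$, so exactly the lanes of $I_S$ discharge.

### 3.3 Stability Analysis

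**Definition 1.** A controller *stabilizes* a demand if $Q(t)/t\to0$ almost surely from every initial state. It is *maximally stable* if it stabilizes every feasible demand. This is the law-of-large-numbers notion of full throughput used by Dai & Prabhakar (2000).

**Definition 2.** The queues are *stable in the mean* if $\sup_T \frac1T\sum_{t<T}\sum_l E\,Q_l(t)<\infty$.

All our counterexamples have linearly growing expected queues, so they violate both notions of stability.

**Theorem 1.** *For any intersection, the following are equivalent.*

- *(a) Some controller of finite range is maximally stable.*
- *(b) Some deterministic controller of finite range stabilizes every feasible periodic demand.*
- *(c) The phase list is complete, $G$ is perfect, and $G$ has a right of way.*
- *(d) Some deterministic controller of range 1 is maximally stable, keeps the queues bounded under every feasible periodic demand, and is stable in the mean under every feasible i.i.d. demand.*

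*Proof:* Clearly (d) implies (a) and (b). Appendix A shows that (c) implies (d). Theorem 2 gives the remaining implications. ∎

**Theorem 2.** *Suppose that either*

- *(i) condition (c) fails and $\gamma>1-1/n^2$, or*
- *(ii) an induced subgraph of $G$ with clique number $\omega$ has no right of way and $\gamma>1-1/(2\omega)$.*

*Then every controller of finite range fails to stabilize some demand of load less than $\gamma$. For a deterministic controller, the demand can be taken periodic.*

*Proof:* See Appendix B.

These demands are tailored to the controller. For range 1, much of the obstruction already appears under Bernoulli demand. A graph is *diamond-free* if each edge lies in exactly one maximal clique. This class includes all triangle-free graphs and the conflict graphs of input-queued switches.

**Theorem 3.** *If a controller of range 1 stabilizes every feasible Bernoulli demand, then the phase list is complete and $G$ is perfect and 1-perfectly orientable. For diamond-free $G$, such a controller exists if and only if (c) holds.*

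*Proof:* See Appendix C.

### 3.4 Tie-Breaking in G2P

Number the four approaches modulo 4, so that approach $a+1$ is to the right of a driver on approach $a$. Each approach has one through lane and one left-turn lane. Right turns are not signalized.

Let the *group* $\Gamma_a$ consist of the through lane of approach $a$ and the opposing left-turn lane, which crosses it. The eight standard phases are exactly the pairs with one lane in $\Gamma_a$ and one in $\Gamma_{a+2}$. Call $\Gamma_a\cup\Gamma_{a+2}$ a *street*.

At an isolated intersection the outgoing roads hold no queues, so G2P actuates a phase maximizing $\sum Q_l^+$. A *tie rule* chooses among the maximizers, possibly at random, as a function of $Q^+$.

**Algorithm 2 (G2P yielding to the right).** Let $m_a=\max_{l\in\Gamma_a}Q_l^+$.

1. Choose the street with the larger value of $m_a+m_{a+2}$.
2. In a tie, choose the street with more nonempty groups.
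3. If the tie remains and the nonempty groups are exactly $\Gamma_a$ and $\Gamma_{a+1}$, choose the street of $\Gamma_{a+1}$. Break other ties arbitrarily.
4. In each group of the chosen street, actuate a lane with the largest $Q_l^+$.

*Yielding to the left* chooses the street of $\Gamma_a$ in step 3.

**Theorem 4.** *At the eight-phase intersection, the following hold for every $K\ge1$.*

- *(a) G2P yielding to the right, or to the left, has all the stability properties in Theorem 1(d).*
- *(b) Suppose G2P with some tie rule stabilizes every feasible Bernoulli demand. Consider the observations in which one lane of each street is full and all other lanes are empty. With probability one, the rule yields to the right in all of them, or to the left in all of them.*
- *(c) If ties are broken by a fixed order of the phases, G2P is unstable under periodic demands with load arbitrarily close to $1/2$.*

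*Proof:* See Appendix D.

## 4 Results

The table applies the theorems to familiar layouts. Rows that name only a graph assume a complete phase list. The last column gives the supremum of the loads up to which one finite-range controller can stabilize all demands.

| Intersection | Condition (c) | Guaranteed load |
|---|---|---|
| Chordal conflict graph (previously known) | holds | $1$ |
| Bipartite, at most one cycle per component | holds | $1$ |
| Eight phases, one lane per movement | holds | $1$ |
| $2\times2$ switch | holds | $1$ |
| Any other bipartite graph | fails | $\le3/4$ |
| Eight phases, one movement with two lanes | fails | $\le3/4$ |
| Four disjoint two-lane phases | fails | $\le5/6$ |
| $p\times q$ switch, $p\ge2$, $q\ge3$ | fails | $\le5/6$ |

**Chordal and bipartite graphs.** In a chordal graph, let $C_i$ consist of $i$ and its later neighbors in a perfect elimination order. In a bipartite graph, a right of way assigns the edges to distinct endpoints. This is possible exactly when each component has at most one cycle. The $2\times2$ switch is the four-cycle.

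**Homogeneous lanes.** Give one movement in $\Gamma_0$ a second lane, green together with the first. These two lanes and one lane from each other group induce $K_{2,3}$, which has six edges and five vertices. Theorem 2(ii) applies with $\omega=2$.

**Four phases.** A maximal clique equals the clique of its owner, so a graph with a right of way has no more maximal cliques than vertices. Three disjoint two-lane phases induce a graph with six vertices and eight maximal triangles.

**Larger switches.** Lanes are the cells of an array, and they conflict when they share a row or column. In a $2\times3$ subarray, each column has an owner. Two of these owners share a row, and that pair has no owner.

The arguments for $K_{2,3}$ and the $2\times3$ array involve only edges, so neither graph is 1-perfectly orientable. By Theorem 3, every range-1 controller on these layouts fails under some feasible Bernoulli demand.

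## 5 Conclusions

Truncated queues support full capacity exactly when the phase list is complete and the conflict graph is perfect and has a right of way [**RQ1**]. In that case one bit per lane is enough, and otherwise no range removes the loss [**RQ2**]. At the eight-phase intersection, G2P must resolve ties between two full crossing lanes in one consistent rotational direction [**RQ3**].

Controllers with memory and networks of intersections are outside these results. If only i.i.d. demands are considered, condition (c) remains sufficient. We have proved it necessary in that setting only for range 1 on diamond-free graphs.

# Appendix

## A Proof of Theorem 1

It remains to show that (c) implies (d). Under kernel control, every nonempty lane $i$ is in the kernel or has an arc into it, so a vehicle leaves $C_i$. The following lemma therefore applies with $K=1$.

**Lemma 1.** *Let $(C_i)$ be a right of way. Suppose that a vehicle leaves $C_i$ in every period in which $Q_i\ge K$. Then the controller has the three stability properties in Theorem 1(d).*

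**Proof.** Fix a feasible demand with at most $b\ge1$ arrivals per lane and period. Every clique belongs to $W$, so there is $\varepsilon>0$ with $\lambda(C)\le1-3\varepsilon$ for all cliques $C$. Put
$$L(t)=\max_C\sum_{l\in C}Q_l(t),$$
and let $A_C[s,t)$ count the arrivals to $C$ in periods $s,\dots,t-1$.

Given an integer $\tau_0\ge1$, define windows and thresholds by
$$\theta_k=K+b\tau_k,\qquad \tau_{k+1}=\lceil n\theta_k/\varepsilon\rceil .$$
Both sequences increase, and $\theta_{n+1}\le c\tau_0$ for a constant $c=c(n,b,K,\varepsilon)$. For $t\ge\tau_{n+1}$ let
$$Y(t)=\max_{1\le k\le n+1}\ \max_C\ \big(A_C[t-\tau_k,t)-(1-2\varepsilon)\tau_k\big)_+ ,$$
and let $Y(t)=0$ for smaller $t$.

*One step backward.* Suppose that $t\ge\tau_{n+1}$ and $L(t)>n\theta_{n+1}$. Among the $n+1$ intervals $[\theta_k,\theta_{k+1})$, $0\le k\le n$, choose one that contains no $Q_l(t)$. Write $\tau=\tau_{k+1}$.

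Take a clique attaining $L(t)$, and let $X$ be the set of its lanes with $Q_l(t)\ge\theta_{k+1}$. The set $X$ is nonempty. The remaining lanes of the clique hold at most $n\theta_k\le\varepsilon\tau$ vehicles.

Let $i$ own $X$. Since $Q_i(t)\ge K+b\tau$, lane $i$ was full in each of the preceding $\tau$ periods. Hence $C_i$ discharged $\tau$ vehicles in those periods. As $X\subseteq C_i$,
$$L(t)\le L(t-\tau)+A_{C_i}[t-\tau,t)-\tau+\varepsilon\tau\le L(t-\tau)-\varepsilon\tau+Y(t).$$

*Iteration.* Repeat this step until reaching a time $u$ with $u<\tau_{n+1}$ or $L(u)\le n\theta_{n+1}$. In either case $L(u)\le L(0)+n\theta_{n+1}$. Since $Y\ge0$, we obtain for every $t$
$$L(t)\le L(0)+nc\tau_0+\max_{0\le u\le t}\sum_{u<s\le t}\big(Y(s)-\varepsilon\big).\tag{A.1}$$

*Periodic demand.* For large $\tau_0$, $Y$ vanishes identically. So $L$ is bounded.

*General demand.* Fix $\eta>0$ and apply (A.1) at time $t$ with $\tau_0=\lceil\eta t\rceil$. Almost surely,
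$$\max_{s\le t}|A_C[0,s)-\lambda(C)s|=o(t)$$
for every clique $C$. For large $t$ we therefore have $Y(s)=0$ for all $s\le t$. Thus $\limsup L(t)/t\le nc\eta$, and $\eta$ is arbitrary.

*I.i.d. demand.* We have $Y(s)\le nc\tau_0$, and by Hoeffding's inequality $P(Y(s)>0)$ is exponentially small in $\tau_0$. Fix $\tau_0$ so large that $E\,Y(s)\le\varepsilon/2$.

The variables $Y(s)$ are bounded, and they are independent within each residue class modulo $\tau_{n+1}$. Apply Hoeffding's inequality to each class. This shows that a sum of $m$ consecutive terms $Y(s)-\varepsilon$ has positive part with expectation $O(me^{-c'm})$, for some $c'>0$. Summing over $m$ bounds the expected maximum in (A.1) uniformly in $t$. Hence $\sup_tE\,L(t)<\infty$. ∎

## B Proof of Theorem 2

We may assume $\gamma=1-\varepsilon$ with $\varepsilon\ge0$. Suppose that a controller of range $K$ stabilizes all demands of load less than $\gamma$. If it is deterministic, assume this only for periodic demands. We extract one weight vector per lane and then round the weights to cliques.

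### B.1 One Weight Vector per Lane

**Lemma 2.** *There are vectors $w^i\in W$ and, for each nonempty $S\subseteq V$, a convex combination $s^S$ of admissible subsets of $S$, such that $w^i\cdot s^S\ge\gamma$ whenever $i\in S$.*

**Proof.** Define *experiment $S$* as follows. Start with $K$ vehicles in every lane. Replace each vehicle discharged from a lane of $S$ at once, and supply nothing else.

The queues outside $S$ never increase, so the state is eventually constant. Almost surely, the final state is one from which no lane outside $S$ can be discharged. Hence $E\,\sigma(t)$ converges to a convex combination $s^S$ of admissible subsets of $S$.

Fix a lane $i$ and a rational probability vector $(\alpha_S)_{S\ni i}$. Put $s=\sum\alpha_Ss^S$, and let $M$ be a large multiple of the denominators of the $\alpha_S$.

Form a cycle of $M$ periods by running each experiment $S\ni i$ for $\alpha_SM$ periods. At the end of each run, replace all vehicles discharged outside $S$ during that run. This restores the starting state with at most $K$ arrivals per lane. Successive cycles are i.i.d., and arrivals equal discharges over each cycle. So this is a demand, and its rate tends to $s$ as $M\to\infty$.

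Now add one extra vehicle to lane $i$ in each cycle. That lane was already full at all times, so the controller's observations do not change. Thus $Q_i$ grows by one per cycle, while the load still tends to $\rho(s)$. If the controller is deterministic, the arrivals form a fixed periodic sequence.

It follows that $\rho(s)\ge\gamma$. By continuity,
$$\min_\alpha\ \max_{w\in W}\ \sum_{S\ni i}\alpha_S\,w\cdot s^S\ge\gamma .$$
The minimax theorem gives $w^i$. ∎

### B.2 Rounding the Weights

**Case (i).** We derive condition (c), a contradiction. We may assume $n\ge2$. Put $\beta=n\varepsilon$, so that $\beta<1/n\le1/2$.

Let $I$ be a random admissible subset of $S$ with mean $s^S$. The terms $1-w^i(I)$, $i\in S$, are nonnegative, and their sum has mean at most $\beta$. Hence some admissible $I_S\subseteq S$ satisfies
$$w^i(I_S)\ge1-\beta\qquad\text{for all }i\in S.\tag{B.1}$$

Define $C_i=\{j:w^i_j\ge1-\beta\}$. Two non-conflicting lanes have total weight at most 1, so the lanes of $C_i$ conflict pairwise.

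If $X$ is a clique, then $I_X$ is a single lane, and by (B.1) it lies in $C_i$ for every $i\in X$. Taking $X=\{i\}$ gives $i\in C_i$. Thus every clique has a sink, and $(C_i)$ is a right of way.

Next, let $X$ be a maximal clique of $G[S]$, with owner $i$. Suppose that $I_S$ misses $X$. By maximality, each $l\in I_S$ is non-adjacent to some $x\in X$, so $w^i_l\le1-w^i_x\le\beta$. Then
$$w^i(I_S)\le(n-1)\beta<1-\beta,$$
contrary to (B.1). We have shown:

> (∗) Every nonempty $S\subseteq V$ has an admissible subset that meets all maximal cliques of $G[S]$.

If $S$ is independent, this subset must be $S$ itself. So the phase list is complete. For any $S$, removing the subset lowers the clique number. Using it as a color class and applying induction shows that $G$ is perfect. Thus (c) holds.

**Case (ii).** Let $H$ be the induced subgraph, and put $\beta=\omega\varepsilon<1/2$. The averaging argument gives (B.1) for every clique $S$ of $H$, because $|S|\le\omega$. As above, the sets $\{j\in H:w^i_j\ge1-\beta\}$ form a right of way of $H$, a contradiction. ∎

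## C Proof of Theorem 3

### C.1 Keeping Lanes Full

**Lemma 3.** *Let a controller of range $K$ stabilize every feasible Bernoulli demand. Modify the system by keeping a nonempty set $S$ of lanes permanently full, while the other lanes have Bernoulli demand. Suppose that the queues outside $S$ have a positive recurrent class. Then some $w\in W$ satisfies $w(\sigma)=1$ for every set $\sigma$ discharged with positive probability from that class.*

**Proof.** Let $s\in\Lambda$ be the stationary mean of $\sigma$. Outside $S$ it equals the arrival rate, by recurrence.

Suppose $\rho(s)<1$. Give each $l\in S$ Bernoulli demand of rate $s_l+\eta$, with $\eta>0$ so small that the whole demand is feasible. Start the modified system in the recurrent class. On each lane of $S$, arrivals minus discharges grow at rate $\eta$ almost surely. So for some $M$, with positive probability none of these differences ever falls below $-M$.

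Start the true system with $K+M$ vehicles in each lane of $S$. On that event it follows the modified system, and its queues grow linearly. This is a contradiction.

Hence $\rho(s)=1$. Choose $w\in W$ with $w\cdot s=1$. Then $w(\sigma)$ is at most 1 and has stationary mean 1, which proves the claim. ∎

For the rest of this appendix, fix a controller as in Theorem 3. Its *observation* is the set of nonempty lanes. To *reduce* a set $T$ means to delete one lane that is discharged with positive probability at observation $T$.

**Lemma 4.** *Suppose that $S\ne\emptyset$ is obtained from $U$ by zero or more reductions. Then some $w\in W$ satisfies $w(\sigma)=1$ for every $\sigma$ discharged with positive probability at any observation $T$ with $S\subseteq T\subseteq U$.*

**Proof.** Let $v_1,\dots,v_r$ be the deleted lanes, in order. For some $p>0$, each $v_m$ is discharged with probability at least $p$ at the observation $T_m=S\cup\{v_m,\dots,v_r\}$.

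Keep $S$ full, and start all other lanes empty. Lanes outside $U$ get no demand. For $m=r,r-1,\dots,1$, give $v_m$ Bernoulli demand of rate
$$\delta_m=\frac{p\,2^{-r}}{2r}\prod_{j>m}\delta_j\le\frac12 .$$

Let $E_m(t)$ be the event that, just after the discharge in period $t$, lane $v_m$ is nonempty and $v_1,\dots,v_{m-1}$ are empty. Given $E_m(t)$, the next observation is $T_m$ with probability at least $2^{-r}\prod_{j>m}\delta_j$. So $v_m$ is discharged in period $t+1$ with probability at least $2r\delta_m$. Discharges cannot exceed arrivals, and therefore
$$2r\delta_m\sum_{t<N}P(E_m(t))\le N\delta_m .$$

Summing over $m$ shows that, on average, in at least half of the periods all the $v_m$ are empty after the discharge. They then receive no arrival with probability at least $2^{-r}$. So the state in which they are all empty is positive recurrent. Every observation between $S$ and $U$ is reachable from it in one step. Apply Lemma 3. ∎

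Taking $S=U$ shows that some lane is discharged at every nonempty observation. Hence every nonempty set can be reduced.

### C.2 Completeness and Perfection

By the argument in B.2, it suffices to prove (∗). Suppose that at observation $S$ the controller misses a maximal clique $X$ of $G[S]$ with probability $p>0$.

For each $l\in S\setminus X$, pick $x(l)\in X$ not conflicting with $l$. Let $\lambda^*$ be the uniform average of the admissible sets $\{x\}$, $x\in X$, and $\{l,x(l)\}$, $l\in S\setminus X$. Then $\lambda^*\in\Lambda$, its support is $S$, and $\lambda^*(X)=1$.

Start empty and use Bernoulli rates $(1-\eta)\lambda^*$ with $0<\eta\le1/2$. Every observation after the first equals $S$ with probability at least $\pi=\prod_{l\in S}(\lambda_l^*/2)$. So $X$ discharges at mean rate at most $1-p\pi$, while it receives vehicles at rate $1-\eta$. For $\eta<p\pi$ its expected queue grows linearly. Since $Q(t)/t$ is bounded, this contradicts stability.

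### C.3 Orientability

Say that $i$ *yields to $k$ within $U$* if, at some observation $T$ with $i\in T\subseteq U$, the discharged set is $\{k\}$ with positive probability. We prove the following by induction on $|U|$, the empty case being trivial.

> There are cliques $C_i$ with $i\in C_i\subseteq U$, for $i\in U$, such that every edge $ij$ of $G[U]$ has $j\in C_i$ or $i\in C_j$, and each $i$ yields within $U$ to every other lane of $C_i$.

Reduce $U$ to a single lane $o$. Let $C_o$ be the set of lanes to which $o$ yields within $U$. It contains $o$, by considering the observation $\{o\}$. By Lemma 4, all its lanes have weight 1 under one vector in $W$. So $C_o$ is a clique.

Take the cliques for $U\setminus\{o\}$ given by induction. Let $i\in U\setminus C_o$ conflict with $o$. At observation $\{i,o\}$, lane $i$ is never discharged, so $o$ is. Hence $i$ yields to $o$, and we add $o$ to $C_i$. It remains to check that $o$ conflicts with every lane $k\ne i$ already in $C_i$.

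Choose $T$ with $i\in T\subseteq U\setminus\{o\}$ at which $\{k\}$ can be discharged. Reduce $T\cup\{o\}$ for as long as possible without deleting $i$ or $o$, and call the result $T'$.

At $T'$ only $i$ or $o$ can be discharged, and never both. The discharged set cannot be $\{i\}$, because $i\notin C_o$. So it is $\{o\}$, and one more reduction gives $S=T'\setminus\{o\}$.

Both $T$ and $T'$ lie between $S$ and $T\cup\{o\}$. Lemma 4 gives $w\in W$ with $w_k=w_o=1$. Hence $k$ and $o$ conflict, which completes the induction.

### C.4 Diamond-Free Graphs

Take $U=V$ and enlarge each $C_i$ to a maximal clique. A clique $X$ with at least two lanes contains an edge $ij$ with $j\in C_i$. If $G$ is diamond-free, $C_i$ is the only maximal clique containing that edge, so $X\subseteq C_i$. Thus $(C_i)$ is a right of way and (c) holds. The converse follows from Theorem 1. ∎

## D Proof of Theorem 4

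**Part (a).** For $i\in\Gamma_a$, put $C_i=\Gamma_a\cup\Gamma_{a+1}$. A clique cannot meet two opposite groups, so it lies in some $\Gamma_a\cup\Gamma_{a+1}$. Any of its lanes in $\Gamma_a$ owns it. If it has none, any of its lanes owns it. So $(C_i)$ is a right of way.

Suppose that $i\in\Gamma_a$ is full and no vehicle leaves $C_i$. Then the other street was chosen and $m_{a+1}=0$, so
$$K\ge m_{a-1}\ge m_a+m_{a+2}=K+m_{a+2}.$$
The streets are therefore tied, and the nonempty groups are exactly $\Gamma_{a-1}$ and $\Gamma_a$. Step 3 then chooses the street of $\Gamma_a$, a contradiction.

Lemma 1 now applies. Reversing the numbering of the groups gives the result for yielding to the left.

**Part (b).** For lanes $i,j$ on different streets, write $i\to j$ if $j$ is discharged with positive probability when $i$ and $j$ are full and all other lanes are empty. At least one of $i\to j$ and $j\to i$ holds.

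We claim that $i\to j$ and $i\to k$ cannot both hold with $i\in\Gamma_a$, $j\in\Gamma_{a+1}$ and $k\in\Gamma_{a-1}$. Suppose they do. Keep $i$ full, give $j$ and $k$ Bernoulli demand of rate $\delta$, and leave all other lanes empty.

In each period, G2P discharges either $i$ alone or all nonempty lanes among $j$ and $k$. If $j$ or $k$ is full, the second option has probability at least some $p>0$; it is certain when both are nonempty. For $0<\delta<p/2$, the sum $Q_j+Q_k$ therefore has drift at most $2\delta-p<0$ outside a finite set.

From any state, let $j$ receive a vehicle in every period and let $k$ receive none. Then $Q_j$ never decreases. Until $j$ is full and $k$ is empty, each period increases $Q_j$ or decreases $Q_k$, so that situation is reached in finitely many periods. Stopping the arrivals then leads to $(Q_j,Q_k)=(K,0)$ with positive probability. Likewise, $(0,K)$ is reachable from every state.

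The chain thus has a single closed class, which contains both states and is positive recurrent by Foster's criterion. Lemma 3 gives $w\in W$ with $w_j=w_k=1$. This is impossible because $\{j,k\}$ is a phase, and the claim follows.

Now choose one lane from each group, forming a four-cycle. Each of its four edges carries at least one arrow, and each of its four lanes sends at most one. So each edge carries exactly one arrow, and the arrows run around the cycle.

Two such cycles that differ in one lane share an edge, so they have the same direction. All sixteen cycles therefore agree. Every pair of lanes on different streets lies on one of them, which proves (b).

**Part (c).** Let $\{j,k\}$ be the first phase in the order, and let $i$ be a lane of the other street. Start empty. Send one vehicle per period to $j$ for $M$ periods, then to $k$ for $M$ periods, and repeat. Send $K+1$ vehicles to $i$ in each block of $M$ periods. The load is $1/2+(K+1)/M$.

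Consider a block that feeds $j$. During it, $Q_j$ never decreases, and it increases whenever $i$ is discharged. Once $j$ is full, the phase $\{j,k\}$ has maximum pressure and wins every tie. So $i$ is discharged at most $K$ times in the block, and the same holds in blocks that feed $k$.

Hence $Q_i$ grows by at least one per block. Letting $M\to\infty$ brings the load to $1/2$. ∎
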